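# Exact Convergence Rates of Tikhonov Regularization for Function Approximation by Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case order of the error of output smoothing, of weight decay and of their combination for networks with one hidden layer and a general activation function, in terms of the noise level $\delta$ and the number of units $n$. Burger and Neubauer bounded this error by powers of $\delta+n^{-\gamma}$, where $\gamma\geq\frac12$ depends on the continuity of the units with respect to their parameters. Under the same assumptions, for units in $H^m(\Omega)$ with $\Omega\subset\mathbb R^d$, we obtain the $L^2$-rate $\delta+n^{-\gamma-m/d}$, correspondingly better rates for the derivatives, and strong instead of weak convergence of weight decay in $H^m(\Omega)$. We prove matching lower bounds, which hold for all values of the regularization parameters at once.

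We also determine the optimal order among all methods that produce $n$ units. Tikhonov regularization can miss it by a power of $n$, whereas regularizing a wider network and then pruning it attains it. The results are applied to perceptrons.

**Key Words:** Ill-posed problems, neural networks, Tikhonov regularization, weight decay, convergence rates, lower bounds.

**AMS Subject Classifications:** 65J20, 41A25, 41A46, 68T07.

## 1. Introduction

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and $m\in\mathbb N$. The task considered here is to recover $f\in H^m(\Omega)$, together with its derivatives, from data $f^\delta$ satisfying

$$\|f-f^\delta\|_{L^2(\Omega)}\le\delta,\qquad 0<\delta\le1. \tag{1.1}$$

The approximations are taken from the set of networks

$$X_n:=\Big\{g=\sum_{i=1}^n c_i\phi_{t_i}\ :\ c_i\in\mathbb R,\ t_i\in P\Big\},$$

where $P\subset\mathbb R^p$ and $\phi_t=\phi(\cdot\,;t)$ is the activation function. They are obtained by minimizing

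$$J:=\|g-f^\delta\|_{L^2(\Omega)}^2+\alpha\|g-f_*\|_{H^m(\Omega)}^2+\beta n\sum_{i=1}^nc_i^2 \tag{1.2}$$

over the parameters $(c_i,t_i)$, where $f_*\in H^m(\Omega)$ is given. The case $\beta=0$ is *output smoothing*, the case $\alpha=0$ is *weight decay*, and $\alpha,\beta>0$ gives the *combined method*. We call $g$ a *$\mu$-minimizer* if its parameters satisfy $J\le\inf J+\mu$. Such networks exist for $\mu>0$, and for $\mu=0$ if $\beta>0$.

These methods were analysed by Burger and Neubauer [4]. They assume that $P$ is compact, that $\phi\in C(P;H^m(\Omega))$, and that

$$f=\int_Ph(t)\phi_t\,dt,\qquad h\in L^1(P). \tag{1.3}$$

Let $E$ be the embedding of $H^m(\Omega)$ into $L^2(\Omega)$. Under the source condition

$$f-f_*=(E^*E)^\nu w,\qquad w\in H^m(\Omega), \tag{1.4}$$

with $0<\nu\le\frac12$, they prove for output smoothing and for the combined method that

$$\|g-f\|_{H^s(\Omega)}=\mathcal O\big((\delta+n^{-\gamma})^{1-\frac{s}{m(1+2\nu)}}\big),\qquad 0\le s\le m. \tag{1.5}$$

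Here $\gamma=\frac12$ in general, and $\gamma=\frac12+\frac\rho p$ if $h\in L^2(P)$ and

$$\|\phi_t-\phi_{t'}\|_{H^m(\Omega)}\le C|t-t'|^\rho,\qquad 0<\rho\le1. \tag{1.6}$$

For weight decay they prove (1.5) with $\nu=0$ and $s<m$, and weak convergence in $H^m(\Omega)$.

The exponent $\gamma$ comes from sampling arguments of the type used by Barron [2] and Makovoz [12]. Siegel and Xu [15] later extended the approximation order $n^{-1/2-\rho/p}$ to higher smoothness $\rho$ in the parameters, and found the optimal exponent for powers of the rectified linear unit (ReLU). Upper bounds for Tikhonov regularization with penalties of Barron or variation type were derived in [8, 9] for ReLU powers and in [11] for more general ridge functions; see [17] for ill-posed operator equations. We know of no matching upper and lower bounds in $n$ and $\delta$ for (1.2).

Our main result is that, under the assumptions of [4], the exact worst-case order is

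$$R_s(n,\delta):=\tau^{1-\frac sm}\chi^{\frac sm},\qquad \tau:=\delta+n^{-\gamma-\frac md},\qquad \chi:=\tau^{\frac{2\nu}{1+2\nu}}+n^{-\gamma}, \tag{1.7}$$

for output smoothing and the combined method, and $\tau^{1-s/m}$ for weight decay. The exponent of $n$ is strictly larger than in each of the rates of [4]. Unlike the gain $\rho/p$, the gain $m/d$ does not depend on the number of parameters of a unit.

The upper bounds for the three methods are proved in Sections 2, 3 and 4, the last of which also treats pruning. Section 5 contains the lower bounds, and Section 6 deals with perceptrons.

We use the following standard facts (cf. [16]). There is an orthonormal basis $\{v_j\}$ of $H^m(\Omega)$ with $E^*Ev_j=\lambda_j^2v_j$, where $1\ge\lambda_1\ge\lambda_2\ge\dots$ and $\lambda_j\sim j^{-m/d}$. Here $\sim$ denotes two-sided estimates up to constants. For $0\le s\le m$,

$$\|u\|_s^2:=\sum_j\lambda_j^{2(1-s/m)}\langle u,v_j\rangle_{H^m(\Omega)}^2$$

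defines an equivalent norm on $H^s(\Omega)$, which is the usual one for $s=0$ and $s=m$. Hölder's inequality gives

$$\|u\|_s\le\|u\|_0^{1-s/m}\|u\|_m^{s/m}. \tag{1.8}$$

Let $\mathcal C$ be the closed convex hull of $\{\pm\phi_t:t\in P\}$ in $H^m(\Omega)$. The upper bounds rest on three assumptions.

**(B1)** $P$ is compact and $\phi\in C(P;H^m(\Omega))$.

**(B2)** There are $K>0$ and $\kappa\ge0$ such that, for every $N\in\mathbb N$, some subspace $V_N\subset H^m(\Omega)$ of dimension less than $N$ satisfies $\operatorname{dist}_{H^m}(\phi_t,V_N)\le KN^{-\kappa}$ for all $t\in P$.

**(B3)** $f\in M\mathcal C$ for some $M>0$.

These follow from the assumptions of [4]. Indeed, (B1) implies (B2) with $\kappa=0$. Under (1.6), the span of the $\phi_t$ over a net in $P$ gives $\kappa=\rho/p$. Finally, (1.3) implies (B3), so the condition $h\in L^2(P)$ will not be needed.

From now on $\gamma:=\frac12+\kappa$, and (1.1) is always assumed. We allow $\nu=0$ in (1.4), which is no restriction on $f$. With $q:=2\nu/(1+2\nu)$ and $\omega:=\tau/\chi$ we have

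$$\omega\le\tau^{1-q}\le2,\qquad \omega^{2\nu}\le\tau^q\le\chi\le3,\qquad R_s=\chi\,\omega^{1-s/m}\le3. \tag{1.9}$$

The constants $c,C>0$ never depend on $n$, $\delta$ or $s$. In the upper bounds they depend only on $\Omega,m,\kappa,K,M,\|w\|_m$ and on the constants in the parameter choice.

We need one network with small coefficients that approximates $f$ well in all norms $\|\cdot\|_s$ simultaneously. It comes from the next lemma, which combines exact linear constraints, as in Beck and Fiala [3], with the error of random sampling. This combination is due to Bansal [1], whose rounding method gives such a statement with other constants. Our proof is deterministic and uses second-order conditions for a concave penalty, as is done in sparse optimization [5].

**Lemma 1.1.** *Let $W$ be a finite-dimensional subspace of a Hilbert space, let $\varepsilon,b>0$, and let $u$ be a convex combination of elements $\psi_i$ with $\operatorname{dist}(\psi_i,W)\le\varepsilon$. Then there is a convex combination $u'$ of at most $b^{-1}+2(\dim W+1)$ of these elements, repetitions allowed, with all weights at most $b$, such that*

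$$u-u'\perp W\qquad\text{and}\qquad\|u-u'\|^2\le2\varepsilon^2b.$$

*Proof.* By repeating elements we can write $u=\sum_{i=1}^La_i\psi_i$ with $0\le a_i\le b$ and $\sum a_i=1$. Let $r_i$ be the component of $\psi_i$ orthogonal to $W$. Let $x$ minimize

$$G(x):=\Big\|\sum_i(x_i-a_i)r_i\Big\|^2+2\varepsilon^2\sum_ix_i(b-x_i)$$

over the compact set of all $x\in[0,b]^L$ with $\sum x_i=1$ and $\sum(x_i-a_i)\psi_i\perp W$. Then $u':=\sum x_i\psi_i$ satisfies $\|u-u'\|^2\le G(x)\le G(a)\le2\varepsilon^2b$.

At most $b^{-1}$ weights are equal to $b$. Put $I:=\{i:0<x_i<b\}$. The vectors $\xi\in\mathbb R^I$ with $\sum\xi_i=0$ and $\sum\xi_i\psi_i\perp W$ form a space of dimension at least $|I|-\dim W-1$. For each of them, both $\xi$ and $-\xi$ are feasible directions at $x$. The second derivative of $G$ in this direction is therefore nonnegative, that is,

$$\Big\|\sum_{i\in I}\xi_ir_i\Big\|^2\ge2\varepsilon^2|\xi|^2.$$

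Hence the Gram matrix of $\{r_i\}_{i\in I}$ has trace at least $2\varepsilon^2(|I|-\dim W-1)$. Its trace is also at most $\varepsilon^2|I|$, and so $|I|\le2(\dim W+1)$. ∎

**Theorem 1.2.** *Assume* (B1)–(B3). *For every $n$ there is $f_n=\sum_{i=1}^nc_i^n\phi_{t_i^n}\in X_n$ with*

$$n\sum_{i=1}^n(c_i^n)^2\le2M^2\qquad\text{and}\qquad\|f-f_n\|_s\le Cn^{-\gamma-\frac{m-s}d}\quad\text{for all }0\le s\le m.$$

*Proof.* We may take $M=1$. For $n<8$ let $f_n=0$, noting that $\|f\|_m\le K$ by (B2) with $N=1$.

Otherwise put $N:=\lfloor n/8\rfloor$ and $W:=V_N+\operatorname{span}\{v_1,\dots,v_N\}$, so that $\dim W+1\le2N$. Choose a finite convex combination $u$ of elements $\pm\phi_t$ with $\|f-u\|_m\le n^{-\gamma-m/d}$. Lemma 1.1 with $\varepsilon=KN^{-\kappa}$ and $b=2/n$ gives a network $f_n$ with at most $n/2+4N\le n$ units. Its coefficients satisfy $\sum|c_i^n|=1$ and $|c_i^n|\le2/n$, which proves the first assertion. Since $u-f_n$ is orthogonal to $v_1,\dots,v_N$,

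$$\|u-f_n\|_s\le\lambda_{N+1}^{1-s/m}\|u-f_n\|_m\le2K\lambda_{N+1}^{1-s/m}N^{-\kappa}n^{-1/2},$$

and the second assertion follows. ∎

Related spectral bounds are known for kernel quadrature with positive weights [7, 13]. Without control of the coefficients, rates of this kind can also be derived from entropy estimates by greedy algorithms [10]. For us Theorem 1.2 is a tool; the aim is the exact order (1.7).

## 2. Rates for output smoothing

For $\alpha>0$ we write

$$[u]^2:=\|u\|_0^2+\alpha\|u\|_m^2,\qquad D(\alpha)^2:=\sum_j\frac{\alpha}{\lambda_j^2+\alpha}\langle f-f_*,v_j\rangle_m^2.$$

By dominated convergence, $D(\alpha)\to0$ as $\alpha\to0$. If (1.4) holds with $0\le\nu\le\frac12$, then $\lambda_j^2+\alpha\ge\lambda_j^{4\nu}\alpha^{1-2\nu}$ implies

$$D(\alpha)\le\alpha^\nu\|w\|_m. \tag{2.1}$$

The basic estimate is stated for all $\beta\ge0$, since it is used again in Section 4.

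**Lemma 2.1.** *Assume* (B1)–(B3) *and let $\alpha>0$, $\beta\ge0$. Every $\mu$-minimizer $g=\sum c_i\phi_{t_i}$ satisfies*

$$[g-f]+\Big(\beta n\sum_ic_i^2\Big)^{1/2}\le C\Big(\tau+\sqrt{\beta+\mu}+\sqrt\alpha\,\big(D(\alpha)+n^{-\gamma}\big)\Big). \tag{2.2}$$

*Proof.* At $f+u$, the first two terms of (1.2) add up to $[u]^2+2\ell(u)$ plus a constant, where

$$\ell(u):=\langle f-f^\delta,u\rangle_0+\alpha\langle f-f_*,u\rangle_m.$$

Since $[u]^2=\sum_j(\lambda_j^2+\alpha)\langle u,v_j\rangle_m^2$, the Cauchy–Schwarz inequality gives $|\ell(u)|\le A[u]$ with $A:=\delta+\sqrt\alpha D(\alpha)$. Comparing $g$ with the network $f_n$ of Theorem 1.2 and completing squares, we find

$$([g-f]-A)^2+\beta n\sum_ic_i^2\le([f_n-f]+A)^2+2\beta M^2+\mu.$$

It remains to insert $[f_n-f]\le C(n^{-\gamma-m/d}+\sqrt\alpha\,n^{-\gamma})$. ∎

**Theorem 2.2.** *Assume* (B1)–(B3) *and let $\beta=0$. If $\alpha\to0$ and $(\tau^2+\mu)/\alpha\to0$, then the $\mu$-minimizers converge to $f$ in $H^m(\Omega)$.*

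*Proof.* The hypotheses force $n\to\infty$. Divide (2.2) by $\sqrt\alpha$ and use $D(\alpha)\to0$. ∎

Thus the condition $n^{2\gamma}\alpha\to\infty$ of [4, Theorem 2.2] can be relaxed to $n^{2\gamma+2m/d}\alpha\to\infty$. With a source condition we obtain the rate (1.7).

**Theorem 2.3.** *Assume* (B1)–(B3) *and* (1.4) *with $0\le\nu\le\frac12$. If $\beta=0$,*

$$\alpha\sim(\tau/\chi)^2\qquad\text{and}\qquad\mu=\mathcal O(\tau^2),$$

*then every $\mu$-minimizer satisfies*

$$\|g-f\|_s\le CR_s(n,\delta)\qquad\text{for all }0\le s\le m.$$

*Proof.* By (2.1) and (1.9),

$$\sqrt\alpha\,(D(\alpha)+n^{-\gamma})\le C\omega(\omega^{2\nu}+n^{-\gamma})\le C\omega\chi=C\tau.$$

So the right-hand side of (2.2) is at most $C\tau$. This gives $\|g-f\|_0\le C\tau$ and $\|g-f\|_m\le C\tau/\omega=C\chi$. Now apply (1.8). ∎

**Remark 2.4.** The order $\delta^{1-s/(m(1+2\nu))}$ is reached for all $s$ as soon as $\tau\sim\delta$ and $\chi\sim\delta^q$, that is, for

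$$n\ge c\,\delta^{-\max\{1/(\gamma+m/d),\ q/\gamma\}}. \tag{2.3}$$

The estimate (1.5) requires $n\ge c\,\delta^{-1/\gamma}$. Theorem 5.2 will show that (2.3) is also necessary in the worst case.

**Remark 2.5.** Values $\nu>\frac12$ do not improve the worst-case order in $\delta$. Choose $j\ge2$ with $c\sqrt\delta\le\lambda_j\le\sqrt\delta$, and let

$$\phi_t\equiv\psi:=\sqrt\delta\,v_1+v_j,\qquad f=0,\qquad f_*=v_1,\qquad f^\delta=\tfrac12\sqrt\delta\,\psi.$$

Then (1.1) holds, and so does (1.4) for every $\nu$. For $\beta=0$ and any $\alpha$, the minimizer is $T\psi$, where $T$ is a weighted mean of $\sqrt\delta/2$ and $\sqrt\delta/(1+\delta)$. Its error in $\|\cdot\|_s$ is at least $c\,\delta^{1-s/(2m)}$.

## 3. Rates for weight decay

For $\alpha=0$ the penalty confines the networks to a multiple of $\mathcal C$. By (B1) and Mazur's theorem this set is compact in $H^m(\Omega)$, which leads to strong convergence.

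**Theorem 3.1.** *Assume* (B1)–(B3) *and let $\alpha=0$. If $\beta\to0$ and $\tau^2+\mu=\mathcal O(\beta)$, then the $\mu$-minimizers converge to $f$ strongly in $H^m(\Omega)$.*

*If $\beta\sim\tau^2$ and $\mu=\mathcal O(\tau^2)$, then*

$$\|g-f\|_s\le C\big(\delta+n^{-\gamma-\frac md}\big)^{1-\frac sm}\qquad\text{for all }0\le s\le m.$$

*For fixed $\phi$, $f$ and $s>0$, the error is even $o(\tau^{1-s/m})$ as $\tau\to0$.*

*Proof.* In both cases, comparison with $f_n$ gives

$$\|g-f^\delta\|_0^2+\beta n\sum_ic_i^2\le C\tau^2+2\beta M^2+\mu\le C\beta.$$

Hence $\|g-f\|_0\le C\sqrt\beta$ and $(\sum|c_i|)^2\le n\sum c_i^2\le C$. The differences $g-f$ therefore lie in a fixed multiple of $\mathcal C$, and in particular $\|g-f\|_m\le C$. If $\beta\to0$, their only possible accumulation point in this compact set is $0$, so $\|g-f\|_m\to0$. Both rate statements follow from (1.8). ∎

## 4. The combined method and pruning

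With both penalties one obtains the rates of Section 2 together with bounded coefficients.

**Theorem 4.1.** *Theorem 2.2 remains true for $\beta>0$ if $\beta/\alpha\to0$. Theorem 2.3 remains true for $\beta=\mathcal O(\tau^2)$. If in the latter case $\beta\sim\tau^2$, then also $\sum|c_i|\le C$.*

*Proof.* The right-hand side of (2.2) depends on $\beta$ only through $\beta+\mu$, so both proofs are unchanged. In the last case (2.2) gives $\beta n\sum c_i^2\le C\tau^2\le C\beta$. ∎

Because of the coefficient bound, Theorem 1.2 can be applied to the regularized solution itself. We define the *pruned solution* in two steps:

1. Compute a minimizer $g_1$ of (1.2) with $n_1:=\lceil\delta^{-2}\rceil$ units, $\alpha=\delta^{2/(1+2\nu)}$ and $\beta=\delta^2$.
2. Replace $g_1$ by the element $g\in X_n$ that Theorem 1.2 provides for it.

**Theorem 4.2.** *Assume* (B1)–(B3) *and* (1.4) *with $0\le\nu\le\frac12$. The pruned solution satisfies, for all $0\le s\le m$,*

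$$\|g-f\|_s\le CR_s^*(n,\delta),\qquad R_s^*(n,\delta):=\delta^{1-\frac s{m(1+2\nu)}}+n^{-\gamma-\frac{m-s}d}.$$

*Proof.* Since $n_1^{-\gamma}\le\delta$, the quantities (1.7) for $n_1$ units satisfy $\tau\sim\delta$ and $\chi\sim\delta^q$. By Theorem 4.1, $\|g_1-f\|_s\le C\delta^{1-s/(m(1+2\nu))}$, and $g_1$ satisfies (B3) with a bounded constant. Theorem 1.2 then gives $\|g-g_1\|_s\le Cn^{-\gamma-(m-s)/d}$. ∎

## 5. Optimality of the rates

We prove the lower bounds under the assumptions of [4], in normalized form. Fix $p\in\mathbb N$, $\rho\in[0,1]$ and $\nu\in[0,\frac12]$. Let $P=[0,1]^p$, $\kappa=\rho/p$ and $f_*=0$. A pair $(\phi,f)$ is called *admissible* if $\phi\in C(P;H^m(\Omega))$ and

$$\begin{gathered}\|\phi_t\|_m\le B,\qquad\|\phi_t-\phi_{t'}\|_m\le B|t-t'|^\rho,\\ f=\int h(t)\phi_t\,dt=(E^*E)^\nu w,\qquad |h|\le B,\qquad\|w\|_m\le B\end{gathered} \tag{5.1}$$

hold with $B=1$. The value $\rho=0$ corresponds to mere continuity. The rate estimates of Sections 2–4 hold with the same constants for all admissible pairs.

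Our example has three groups of units. The first represents the main part of $f$ exactly, but $n$ of its units approximate it only slowly. The second is a decoy: it fits the data well but carries an oscillating error. A large value of $\alpha$ may suppress the decoy, but it then also suppresses the third group, which is needed for a small oscillating part of $f$.

For $\Lambda\subset\mathbb N$ let $H_\Lambda$ be the closed span of $\{v_j:j\in\Lambda\}$ in $H^m(\Omega)$.

**Lemma 5.1.** *Let $Q\subset\mathbb R^p$ be a closed cube and $\Lambda\subset\mathbb N$ an infinite arithmetic progression. There are $B,c>0$ such that, for all $n$ and $\delta$, one can find a continuous map $\phi:\mathbb R^p\to H_\Lambda$ and functions $f,f^\delta\in H_\Lambda$ with the following properties.*

(i) *Conditions* (1.1) *and* (5.1) *hold, and $\phi$ and $h$ vanish outside $Q$.*

(ii) *Let $\alpha,\beta\ge0$, $\mu\le c\tau^2$ and $0\le n'\le n$. Every $\mu$-minimizer $g$ among the networks with $n'$ units and parameter set $Q$ satisfies $\|g-f\|_s\ge cR_s(n,\delta)$ for all $0\le s\le m$.*

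*Proof.* Let $e_1,e_2,\dots$ be the $v_j$ with $j\in\Lambda$, in their natural order. They are orthogonal for all the norms $\|\cdot\|_s$, and

$$\|e_j\|_0\sim j^{-m/d},\qquad\|e_j\|_s=\|e_j\|_0^{1-s/m}.$$

*Step 1: Construction.* Let $y$ be the first of $e_4,e_7,e_{10},\dots$ with $\|y\|_0\le\omega$. Let $z$ be the first of $e_2,e_5,e_8,\dots$ with $\|z\|_0\le\|y\|_0/10$. Since $\omega\le2$ and consecutive norms in these sequences are comparable,

$$\|y\|_0\sim\|z\|_0\sim\omega. \tag{5.2}$$

For $\xi\in[0,1]^p$ let $\vartheta(\xi)$ be the distance of $\xi$ to the boundary. Let $\pi_1,\dots,\pi_L$ be the multilinear hat functions of a uniform grid on $[0,1]^p$. They are nonnegative, they sum to one, and at most $2^p$ of them are nonzero at any point. Put

$$u(\xi):=\sum_{j=1}^L\pi_j(\xi)e_{3j},\qquad\bar u:=\frac{\int\vartheta(\xi)u(\xi)\,d\xi}{\int\vartheta(\xi)\,d\xi}.$$

The coordinates of $\bar u$ lie in $[0,C/L]$ and sum to one, so $\|\bar u\|_m^2\le C/L$. We can therefore choose the grid such that

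$$L\sim n\qquad\text{and}\qquad\|\bar u\|_m\le\tfrac12(2^pn)^{-1/2}. \tag{5.3}$$

Moreover, $\|u(\xi)\|_m\le1$ and

$$\|u(\xi)-u(\xi')\|_m\le C\min\{1,n^{1/p}|\xi-\xi'|\}\le Cn^\kappa|\xi-\xi'|^\rho. \tag{5.4}$$

Fix three disjoint congruent closed cubes $Q_1,Q_2,Q_3\subset Q$, each with affine coordinates $\xi=\xi(t)\in[0,1]^p$. With a constant $\varepsilon\in(0,\frac1{20}]$ to be fixed in Step 2, define

$$\phi_t:=\begin{cases}\vartheta(\xi)\,\big(e_1+n^{-\kappa}(u(\xi)-\bar u)\big),&t\in Q_1,\\ \vartheta(\xi)\,(e_1+\varepsilon\chi y),&t\in Q_2,\\ \vartheta(\xi)\,\omega^{2\nu}z,&t\in Q_3,\\ 0,&\text{otherwise},\end{cases}$$

and

$$f:=e_1+\omega^{2\nu}z,\qquad f^\delta:=f+\iota\,\varepsilon\chi y,\qquad \iota:=\begin{cases}1,&\delta>\tau/2,\\0,&\delta\le\tau/2.\end{cases}$$

The function $\vartheta$ is Lipschitz and vanishes on the boundary. With (1.9) and (5.4), this shows that $\phi$ is continuous and satisfies the first line of (5.1). The integral representation of $f$ holds with $h=(\int_{Q_1}\vartheta\,dt)^{-1}$ on $Q_1\cup Q_3$ and $h=0$ elsewhere. The source element is

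$$w=\|e_1\|_0^{-2\nu}e_1+(\omega/\|z\|_0)^{2\nu}z,$$

which is bounded by (5.2). Finally, $Y:=\varepsilon\chi\|y\|_0$ satisfies $c\varepsilon\tau\le Y\le\varepsilon\tau$, so (1.1) holds. This proves (i).

*Step 2: The form of a network.* Consider a network with at most $n$ units. Let $S$, $T$ and $Z$ be the sums of $c_i\vartheta(\xi(t_i))$ over the units in $Q_1$, $Q_2$ and $Q_3$, respectively. Then

$$g-f=(S+T-1)e_1+U+T\varepsilon\chi y+(Z-1)\omega^{2\nu}z, \tag{5.5}$$

where the four terms are orthogonal for all our norms and

$$U=n^{-\kappa}\Big(\sum_{t_i\in Q_1}c_i\vartheta(\xi(t_i))\,u(\xi(t_i))-S\bar u\Big).$$

The sum in this formula has at most $2^pn$ nonzero coordinates, and these add up to $S$. Its $H^m$-norm is thus at least $|S|(2^pn)^{-1/2}$. By (5.3), $\|U\|_m\ge c|S|n^{-\gamma}$. Since $U\in\operatorname{span}\{e_3,e_6,\dots,e_{3L}\}$, we obtain

$$\|U\|_s\ge\varepsilon_0|S|\,n^{-\gamma-\frac{m-s}d},\qquad0\le s\le m, \tag{5.6}$$

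with a constant $\varepsilon_0>0$ independent of $\varepsilon$. We now fix $\varepsilon:=\min\{\frac1{20},\frac{\varepsilon_0}8\}$.

*Step 3: Comparison with the decoy.* Let $g$ be a $\mu$-minimizer. Taking the constant in (ii) small, we may assume $\mu\le Y^2/4$.

If $|S+T-1|\ge\frac14$, the first term of (5.5) gives $\|g-f\|_s\ge c$, which suffices because $R_s\le3$. If $|T|\ge\frac14$, the third term gives $\|g-f\|_s\ge c\chi\omega^{1-s/m}=cR_s$. We are left with the case

$$|S+T-1|<\tfrac14,\qquad|T|<\tfrac14,$$

in which $S>\frac12$ and $(S+T)^2<2$.

Move every unit in $Q_1$ to the point of $Q_2$ with the same coordinates $\xi$, and keep its coefficient. This replaces $(S,T,U)$ by $(0,S+T,0)$. The components along $e_1$ and $z$ do not change, and neither does the weight decay term. Since $J$ cannot decrease by more than $\mu$,

$$\Delta+\alpha\|U\|_m^2\le2\alpha\varepsilon^2\chi^2+\mu,\qquad\Delta:=\|U\|_0^2+Y^2\big((T-\iota)^2-(S+T-\iota)^2\big).$$

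We claim that $\Delta\ge Y^2/2$. For $\iota=1$ this follows from $(T-1)^2\ge\frac9{16}$ and $(S+T-1)^2\le\frac1{16}$. For $\iota=0$ we have $n^{-\gamma-m/d}\ge\tau/2$. Then (5.6) gives $\|U\|_0\ge\varepsilon_0\tau/4\ge2Y$, and so $\Delta\ge4Y^2-2Y^2$.

Using (5.6) with $s=m$, we arrive at

$$\tfrac14Y^2+\tfrac14\alpha\varepsilon_0^2n^{-2\gamma}\le2\alpha\varepsilon^2\chi^2. \tag{5.7}$$

This has two consequences:

$$\alpha\ge\tfrac18\|y\|_0^2>0\qquad\text{and}\qquad n^{-\gamma}\le\sqrt8\,\frac{\varepsilon}{\varepsilon_0}\chi\le\frac\chi2.$$

The second one implies $\chi\le2\tau^q$. Hence $\omega\ge\frac12\tau^{1-q}$, and since $2\nu(1-q)=q$,

$$\omega^{2\nu}\ge\tfrac12\tau^q\ge\tfrac14\chi. \tag{5.8}$$

*Step 4: The third group is suppressed.* Starting again from $g$, set the coefficients of all units in $Q_3$ to zero. This changes only the component along $z$ and does not increase the weight decay term. Therefore

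$$\omega^{4\nu}\big((Z-1)^2\|z\|_0^2+\alpha Z^2\big)\le\omega^{4\nu}\|z\|_0^2+\mu.$$

By (5.8) and $\mu\le Y^2/4$,

$$\alpha Z^2\le\|z\|_0^2+16\mu\chi^{-2}\le\big(\tfrac1{100}+4\varepsilon^2\big)\|y\|_0^2\le\tfrac1{50}\|y\|_0^2.$$

The lower bound for $\alpha$ now gives $Z^2\le\frac8{50}<\frac14$. By (5.2), (5.8) and the last term of (5.5),

$$\|g-f\|_s\ge\tfrac12\omega^{2\nu}\|z\|_s\ge c\chi\omega^{1-s/m}=cR_s.\qquad∎$$

The example does not depend on $\alpha$ and $\beta$. The next theorem therefore applies to every parameter choice rule, even one that knows $f$.

**Theorem 5.2.** (a) *There is $c>0$ such that, for all $n$ and $\delta$, some admissible pair and some data with* (1.1) *have the following property. For all $\alpha,\beta\ge0$ and $\mu\le c\tau^2$, every $\mu$-minimizer satisfies*

$$\|g-f\|_s\ge cR_s(n,\delta)\qquad\text{for all }0\le s\le m.$$

(b) *Let $(n_l,\delta_l)$ be any sequence and let $0<\zeta_l\to0$. There is a single admissible pair such that, for infinitely many $l$ and suitable data $f^{\delta_l}$, the property in* (a) *holds for $(n_l,\delta_l)$ with $\zeta_l$ in place of $c$.*

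*Proof.* In Lemma 5.1, multiply $\phi$ by $a\in(0,1]$ and $(f,f^\delta)$ by $b\in(0,1]$. Then $h$ is multiplied by $b/a$ and $w$ by $b$. If the coefficients are multiplied by $b/a$ and $\beta$ by $a^2$, then $g$ is multiplied by $b$ and $J$ by $b^2$. So the lemma holds with any prescribed $B>0$, at the price of a smaller $c$ that is still independent of $n$ and $\delta$. Taking $B=1$, $Q=P$ and $\Lambda=\mathbb N$ proves (a).

For (b), choose pairwise disjoint closed cubes $Q^k\subset P$ and the disjoint progressions $\Lambda_k:=\{2^{k-1}(2j-1):j\in\mathbb N\}$, $k\in\mathbb N$. Let $c^{(k)}$ be the constant of the lemma for $Q^k$, $\Lambda_k$ and $B=2^{-k}$. Choose $l_1<l_2<\dots$ with $\zeta_{l_k}\le c^{(k)}$. Let $\phi^k$, $f^k$ and $\tilde f^k$ be the activation function, target and data that the lemma gives for $(n_{l_k},\delta_{l_k})$. Then

$$\phi:=\sum_k\phi^k,\qquad f:=\sum_kf^k$$

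form an admissible pair. For $l=l_k$ we take the data $f+\tilde f^k-f^k$.

The spaces $H_{\Lambda_k}$ are mutually orthogonal for all our norms. Thus $J$ is the sum of the functional of the $k$-th example, evaluated at the $n'\le n_l$ units lying in $Q^k$ and with a rescaled $\beta$, and of a term that depends only on the other units. The units of a $\mu$-minimizer $g$ that lie in $Q^k$ must therefore form a $\mu$-minimizer $g^k$ for the $k$-th example. The lemma gives

$$\|g-f\|_s\ge\|g^k-f^k\|_s\ge\zeta_lR_s(n_l,\delta_l).\qquad∎$$

By part (b), the exponents cannot be improved even if the constants may depend on $\phi$ and $f$.

**Remark 5.3.** For weight decay, Theorem 5.2 holds with $\tau^{1-s/m}$ in place of $R_s$, whatever the value of $\nu$. To see this, carry out the construction with the values of $\chi$ and $\omega$ that belong to $\nu=0$, but put $\phi=0$ on $Q_3$ and $f=e_1$. This target satisfies (1.4) for every $\nu$. Since (5.7) is impossible for $\alpha=0$, one of the first two cases of Step 3 occurs. Thus the rate of Theorem 3.1 is exact also under a source condition.

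We now allow arbitrary methods.

**Theorem 5.4.** *There is $c>0$ with the following property. Given $n$, $\delta$, $s\in[0,m]$ and any rule that assigns an element $g\in X_n$ to $\phi$ and $f^\delta$, there are an admissible pair and data with* (1.1) *such that $\|g-f\|_s\ge cR_s^*(n,\delta)$.*

*Proof.* It suffices to treat the two terms of $R_s^*$ separately. In both cases we rescale as in the previous proof.

In the construction of Lemma 5.1, put $\phi=0$ outside $Q_1$ and $f=f^\delta=e_1$. Every $g\in X_n$ then satisfies $g-f=(S-1)e_1+U$. Either $|S-1|\ge\frac12$ or $S\ge\frac12$, so (5.6) gives $\|g-f\|_s\ge cn^{-\gamma-(m-s)/d}$.

For the other term we use the classical two-point argument (cf. [6, Section 3.2]). Choose $j$ with $c\delta\le\lambda_j^{1+2\nu}\le\delta$ and let $\phi_t\equiv v_j$. Both targets $\pm\lambda_j^{2\nu}v_j$ are compatible with $f^\delta=0$. For one of them the error is at least $\lambda_j^{1+2\nu-s/m}\ge c\,\delta^{1-s/(m(1+2\nu))}$. ∎

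**Remark 5.5.** By Theorems 4.2 and 5.4, the pruned solution is always of optimal order. For $0<s<m$, direct minimization of (1.2) with the best parameters is of optimal order, uniformly in $n$ and $\delta$, if and only if $2\nu m=\gamma d$. Indeed, put $\eta:=n^{-\gamma-m/d}$ and $\theta:=s/m$. Then

$$R_s^*=\delta^{1-\theta}\delta^{q\theta}+\eta^{1-\theta}n^{-\gamma\theta},\qquad\eta^qn^{\gamma}=n^{\frac{\gamma-2\nu m/d}{1+2\nu}}.$$

- If $2\nu m=\gamma d$, then $\chi\sim\tau^q$ and $R_s\sim R_s^*$.
- If $2\nu m<\gamma d$, then $\lim_{\delta\to0}R_s/R_s^*\ge(\eta^qn^\gamma)^\theta$, which is a positive power of $n$.
- If $2\nu m>\gamma d$, take $\delta=\eta n^\epsilon$ with small $\epsilon>0$. Then $R_s\ge\delta^{1-\theta}n^{-\gamma\theta}$, and this exceeds both terms of $R_s^*$ by a power of $n$.

## 6. Applications

The lower bounds concern the worst activation function allowed by the assumptions, and a particular one may converge faster. For perceptrons, (B2) holds with a larger exponent than (1.6) provides.

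**Lemma 6.1.** *Let $r\ge m$ be an integer. Suppose that $\sigma\in W^{r,\infty}_{\mathrm{loc}}(\mathbb R)$ and that $\sigma^{(r)}$ has locally bounded variation. For every compact $P\subset\mathbb R^{d+1}$, the function $\phi(x;a,b):=\sigma(a^Tx+b)$ satisfies* (B1) *and* (B2) *with $\kappa=(r+\frac12-m)/d$.*

*Proof.* Let $G\supset\overline\Omega$ be an open cube. Only the values of $\sigma$ on a bounded interval matter, so we may assume that $\sigma$ has compact support. The function $F:=\sigma^{(r)}$ is then bounded and of bounded variation. For $a\ne0$ and $y\in\mathbb R^d$,

$$\int_G|F(a^T(x+y)+b)-F(a^Tx+b)|^2dx\le\frac C{|a|}\int_{\mathbb R}|F(u+a^Ty)-F(u)|^2du\le C|y|.$$

For $a=0$ the unit is constant. The derivatives of $\phi_t$ of order less than $r$ are uniformly bounded and uniformly Lipschitz.

Multiply $\phi_t$ by a fixed function in $C_0^\infty(G)$ that equals one on $\Omega$, and extend the product periodically. Its derivatives of order $r$ have an $L^2$-modulus of continuity of order $|y|^{1/2}$, uniformly in $t$. By Jackson's theorem (cf. [14]), its Fourier sums of degree $l$ have an $H^m$-error of order $l^{m-r-1/2}$. They lie in a space of dimension $(2l+1)^d$, which proves (B2).

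In particular, $\{\phi_t\}$ is relatively compact in $H^m(\Omega)$. Since $t\mapsto\phi_t$ is continuous into $L^2(\Omega)$, (B1) follows. ∎

For these perceptrons the results of Sections 2–4 hold with

$$\tau=\delta+n^{-\frac12-\frac{2r+1}{2d}}.$$

For $\sigma(u)=\max\{u,0\}^r$ this is the exponent that Siegel and Xu [15] proved optimal for $L^2$-approximation with bounded coefficients. They use homogeneity to reduce the dimension of the parameter set from $d+1$ to $d$. No homogeneity is needed here.

The piecewise polynomial sigmoids of class $C^{k,1}$ in [4, Section 5] satisfy the lemma with $r=k+1$. For them the term $n^{-1/2-1/(d+1)}$, the best one obtained in [4], is replaced by $n^{-1/2-(2k+3)/(2d)}$.

In [4, Example 6.2] one has $d=2$ and $k=1$, and output smoothing is used with $m=1$ and $\nu=\frac12$. The $H^1$-rate $\sqrt\delta$ is guaranteed there with $n\sim\delta^{-6/5}$ units. Lemma 6.1 gives $\gamma=\frac54$, so by (2.3) the same rate is already reached with $n\sim\delta^{-4/7}$ units.
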